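# How Much Does Noise Help Langevin Sampling? Sharp Bounds for Smoothed Dissipative Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which $(m,b)$-dissipative distribution on $\mathbb R^d$ is hardest for Langevin sampling after it has been smoothed by Gaussian noise of variance $\sigma^2$. For $d\ge2$ we show that the worst-case Gaussian isoperimetric constant is exactly $\sigma^{-1}(1+1/(m\sigma^2))^{-(b+d)/2}$, at every noise level and with no Lipschitz assumption. For $d\ge3$ we determine the worst-case Poincaré and log-Sobolev constants up to universal factors. We then prove that annealed Langevin dynamics with noise schedule $\sigma(t)$ converges for every target in the closure of this class, from every initialization, if and only if $\int_0^\infty\sigma(t)^{b+d-2}dt=\infty$.

## 1 Introduction

A Denoising Auto-Encoder (DAE) trained on a distribution $p$ estimates the score of the smoothed distribution $p_{\sigma^2}=p*N(0,\sigma^2I)$ [Vin11, BMR20]. A Langevin sampler driven by the DAE therefore targets $p_{\sigma^2}$. The homotopy method of [SE19] starts with large $\sigma$ and lowers it gradually, on the premise that noise opens the bottlenecks of $p$.

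Block, Mroueh and Rakhlin [BMR20] analyze this scheme for dissipative densities, meaning that
$$\langle-\nabla\log p(x),x\rangle\ge m\|x\|^2-b\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
They also assume that $\nabla\log p$ is $M/2$-Lipschitz, that $\nabla\log(p_{\sigma^2}/p)$ is $\sigma^2M/2$-Lipschitz, and that $\sigma^2\le m/2M$. Following [RRT17], they obtain a log-Sobolev bound for $p_{\sigma^2}$ that is exponential in $M(b+d)/m$. The bound increases with $\sigma$, and they suspect that the true constant decreases.

We ask an extremal question: *among all distributions satisfying (1), which has the narrowest bottleneck after smoothing, and how narrow is it?* Condition (1) controls only radial derivatives and permits arbitrarily high barriers between directions. Nevertheless, the answer has a closed form. Our contributions are the following.

- We compute the worst-case Gaussian isoperimetric constant of $p_{\sigma^2}$ exactly (Theorem 6). It is attained by a symmetrized chi distribution with $b+d$ degrees of freedom, supported on a line.
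- We find the worst-case Poincaré and log-Sobolev constants up to universal factors, jointly in $m,b,d,\sigma$ (Theorem 7). As $\sigma\to0$ they grow like $\sigma^{2-(b+d)}$ and $\sigma^{2-\max(b+d,4)}$.
- We give a necessary and sufficient condition on the noise schedule for the homotopy method to converge on the whole class (Theorem 14).

The closest earlier results are for compactly supported $p$. In that case $p_{\sigma^2}$ satisfies a log-Sobolev inequality [Zim13, BGMZ18] with a dimension-free constant [CCN21], and it is a Lipschitz image of a Gaussian [MS23]. The Cheeger problem for two Gaussian components is solved in [Lie26]. For sub-Gaussian $p$, the bounds of [WW16, CCN21] require the noise to exceed the scale of the tails, and below that scale the log-Sobolev inequality can fail [BJPR22]. The Lyapunov criterion of [CGW10], on which [RRT17, BMR20] rely, requires a one-sided Hessian bound. So do the dimension-free inequalities of [Lu27], which assume a stronger, two-point form of dissipativity. Under (1) no such Hessian bound is available (Remark 9).

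## 2 Notation and Preliminaries

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. The function $I$ is concave, with $I'=-\Phi^{-1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Definition 1.** For $m>0$ and $b\ge0$, let $\mathcal D(m,b)$ be the weak closure of the set of positive $C^1$ probability densities satisfying (1). We write
$$n=b+d,\qquad\theta=\frac{m\sigma^2}{1+m\sigma^2},\qquad\kappa=\theta^{n/2},\qquad\ell=\sqrt{1+\frac n{1+m\sigma^2}}.$$

If $X\sim p\in\mathcal D(m,b)$, the law of $X/\sigma$ lies in $\mathcal D(m\sigma^2,b)$. Statements at a single noise level thus reduce to the case $\sigma=1$.

**Definition 2.** For a probability measure $\mu$, let $\mathcal E_\mu(f)=\int\|\nabla f\|^2d\mu$. The constants $c_P(\mu)\le c_{LS}(\mu)$ are the smallest for which
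$$\operatorname{Var}_\mu(f)\le c_P\,\mathcal E_\mu(f),\qquad\operatorname{Ent}_\mu(f^2)\le2c_{LS}\,\mathcal E_\mu(f)$$
hold for all bounded Lipschitz $f$. The boundary measure of a Borel set $A$ is $\mu^+(A)=\liminf_{h\downarrow0}(\mu(A^h)-\mu(A))/h$, where $A^h$ is the $h$-neighborhood of $A$.

We use three standard facts.

- **(F1)** $\gamma(A^h)\ge\Phi(\Phi^{-1}(\gamma(A))+h)$. This is the Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson; see [BGL14].
- **(F2)** If $0<\gamma(A)<1$, then $x\mapsto\Phi^{-1}(\gamma(A-x))$ is 1-Lipschitz. This is the Gaussian shift inequality [KL98], also used in randomized smoothing [Sal+19].
- **(F3)** A density $e^{-V}$ on a convex set with $\nabla^2V\succeq mI_d$ has $c_{LS}\le1/m$, and $c_{LS}$ is subadditive under convolution [BGL14].

## 3 Dissipativity and Denoising

Let $R=\chi_n/\sqrt m$, where $\chi_n$ is a chi variable with $n$ degrees of freedom. It has density $q(r)\propto r^{n-1}e^{-mr^2/2}$ on $(0,\infty)$, and
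$$(rq)'=(n-mr^2)q,\qquad\mathbb Ee^{-sR^2/2}=\Big(\frac m{m+s}\Big)^{n/2}.\tag{2}$$

**Definition 3.** For a unit vector $\omega$ and $L\in[0,\infty]$, the *needle* $\xi=(\omega,L)$ is the law of $R\omega$ conditioned on $R\le L$. For $L=0$ it is $\delta_0$. We let $p^\star$ be the law of $\pm Re_1$, with an independent uniform sign.

The next lemma is a version of Khinchin's representation of unimodal laws; compare [OS70].

**Lemma 4.** *Every $p\in\mathcal D(m,b)$ is a mixture of needles. Moreover, $p^\star$ is a weak limit of smooth densities that satisfy (1) and have Lipschitz scores.*

*Proof.* By (1), $h_\omega(r)=p(r\omega)r^{-b}e^{mr^2/2}$ is nonincreasing in $r$, so it is a superposition of indicators $\mathbf 1_{r\le L}$. In polar coordinates $p$ is proportional to $h_\omega(r)q(r)\,dr\,d\omega$, which is a mixture of needles. Needles depend continuously on a parameter in a compact space, so the set of their mixtures is weakly closed.

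For the second claim, write $x_\perp=(x_2,\dots,x_d)$ and take the density proportional to
$$(\delta+\|x\|^2)^{b/2}\exp\Big(-\frac m2\|x\|^2-\frac{N\|x_\perp\|^2}{\delta+\|x\|^2}\Big).$$
It satisfies (1), and its logarithm has bounded Hessian. Let $\delta\to0$ and then $N\to\infty$. ∎

A first consequence is that dissipativity survives smoothing without further assumptions. Recall that the optimal DAE is $r_{\sigma^2}(y)=\mathbb E[X\mid X+\sigma Z=y]=y+\sigma^2\nabla\log p_{\sigma^2}(y)$.

**Proposition 5.** *For $p\in\mathcal D(m,b)$ and every $\sigma>0$, the density $p_{\sigma^2}$ satisfies (1) with constants $\big(m/(1+m\sigma^2),\,b+d\big)$. Moreover,*
$$\|\nabla\log p_{\sigma^2}(y)\|\le\frac{2\|y\|+\sigma\sqrt n}{\sigma^2}.\tag{3}$$

*Proof.* Put $h(t)=e^{-\|y-t\omega\|^2/2\sigma^2}$. Expand $\int_0^L(tqh)'dt\ge0$ using (2), and average over the needles of $p$. This gives
$$\mathbb E\big[\,n-m\|X\|^2+\sigma^{-2}\langle X,y-X\rangle\;\big|\;X+\sigma Z=y\big]\ge0.$$
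By Jensen's inequality, $v=r_{\sigma^2}(y)$ satisfies $(1+m\sigma^2)\|v\|^2\le\langle y,v\rangle+n\sigma^2$. Hence $\|v\|\le\|y\|+\sigma\sqrt n$, which proves (3). Also
$$2\langle y,v\rangle\le\frac{\|y\|^2}{1+m\sigma^2}+(1+m\sigma^2)\|v\|^2,$$
so $\langle y,v\rangle\le\|y\|^2/(1+m\sigma^2)+n\sigma^2$. This is the claimed dissipativity. ∎

## 4 The Smoothed Distribution: Isoperimetry and Mixing

Our main result is the following.

**Theorem 6.** *Let $b+d\ge2$, $p\in\mathcal D(m,b)$ and $\sigma>0$. For every Borel set $A$,*
$$p_{\sigma^2}^+(A)\;\ge\;\frac1\sigma\Big(1+\frac1{m\sigma^2}\Big)^{-(b+d)/2}I\big(p_{\sigma^2}(A)\big).$$
*Equality holds for $p=p^\star$ and $A=\{x_1>0\}$.*

The usual passage from isoperimetry to a log-Sobolev inequality [BGL14] gives $c_{LS}\le\sigma^2/\kappa^2$. For $n\ge4$ this doubles the correct exponent, so mixing needs a separate argument.

**Theorem 7.** *Let $b+d\ge3$. For all $m,\sigma>0$,*
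$$\sup_{p\in\mathcal D(m,b)}c_P(p_{\sigma^2})\asymp\frac{\sigma^2}{\kappa\ell},\qquad\sup_{p\in\mathcal D(m,b)}c_{LS}(p_{\sigma^2})\asymp\frac{\sigma^2}{\kappa\ell}+\frac{\sigma^2}{\theta^2}.$$

**Remark 8.** The logarithmic derivative of $\sigma^2/(\kappa\ell)$ with respect to $\log\sigma^2$ is at most $\frac12\big(3-\frac n{1+m\sigma^2}\big)$. This term therefore decreases with the noise as long as $1+m\sigma^2\le n/3$, which confirms the suspicion of [BMR20] in the worst-case sense. At $\sigma^2=n/m$ both constants are of order $n/m$. No noise level does better, since the first coordinate of $p^\star$ has variance $n/m$.

**Remark 9.** The examples showing sharpness are limits of smooth densities with Lipschitz scores, so both theorems remain sharp over such densities. The Hessian of $\log p_{\sigma^2}$, however, is not bounded above on $\mathcal D(m,b)$ when $d\ge2$. It equals $\sigma^{-4}\operatorname{Cov}(X\mid y)-\sigma^{-2}I_d$. For the equal mixture of $p^\star$ and its copy along $e_2$, this covariance is of order $s^2$ at $y=s(e_1+e_2)$.

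**Remark 10.** If $n=m\rho^2$ and $m\to\infty$, mixtures of needles approximate every law on the ball of radius $\rho$, and $\kappa\to e^{-\rho^2/2\sigma^2}$. The familiar exponential dependence for compact support is thus a limiting case of the power law in Theorem 6.

For the rest of this section $\sigma=1$.

### 4.1 Reducing Isoperimetry to a Chord

For $c\in\mathbb R$, consider the two points
$$(v_\pm,P_\pm)=\big(\mathbb E\Phi(c\pm R),\ \mathbb E\varphi(c\pm R)\big).$$
They give the mass and boundary measure of a half-space under two opposite smoothed needles. Let $v\mapsto\beta-\lambda v$ be the line through them, which we call the *chord at $c$*. The next two propositions are proved in Appendix A.

**Proposition 11.** *Let the law of $X$ be a mixture of needles, and let $a:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with $a(0)=c$. Then $\mathbb E\varphi(a(X))\ge\beta-\lambda\,\mathbb E\Phi(a(X))$.*

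**Proposition 12.** *If $n\ge2$, every chord satisfies $\beta-\lambda v\ge\kappa I(v)$ for $v\in(0,1)$.*

The first is a control problem along a single needle, in which the straight paths $a=c\pm r$ are optimal. For the second, we shrink the needles to a point while moving $c$ so that the chord changes only by a scalar factor. In the limit the chord becomes a tangent to $I$.

*Proof of Theorem 6.* We may assume $0<\gamma(A)<1$. Put $a(x)=\Phi^{-1}(\gamma(A-x))$, which is 1-Lipschitz by (F2). For $X\sim p$ we have $p_1(A)=\mathbb E\Phi(a(X))$, and (F1) gives $p_1(A^h)\ge\mathbb E\Phi(a(X)+h)$. By Fatou's lemma, Lemma 4 and Propositions 11 and 12,
$$p_1^+(A)\ge\mathbb E\varphi(a(X))\ge\beta-\lambda p_1(A)\ge\kappa I(p_1(A)).$$
Under $p^\star_1$, the set $\{x_1>0\}$ has mass $1/2$ and boundary measure $\mathbb E\varphi(R)=\kappa I(1/2)$, by (2). ∎

### 4.2 The Poincaré and Log-Sobolev Constants

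We measure the support of a test function with $\gamma$ rather than with $p_1$. The resulting inequality is linear in $p$, so it can be proved one needle at a time. Put $D(y)=\ell y+y^2/2$.

**Proposition 13.** *Let $n\ge3$. There is a nondecreasing $\Lambda:\mathbb R\to(0,\infty)$, depending only on $m$ and $n$, with the following property. If $p$ is a mixture of needles and $f\ge0$ is bounded and Lipschitz with $\gamma(f>0)\le\Phi(-y)$, then*
$$\mathcal E_{p_1}(f)\ge\tfrac12\Lambda(y)\int f^2dp_1.\tag{4}$$
*Moreover, for $y\ge0$,*
$$\Lambda(-y)\gtrsim\kappa\ell\,e^{-D(y)},\qquad\Lambda(y)\gtrsim\min(\kappa\ell,\theta^2)\,D(y).\tag{5}$$

Appendix B contains the proof, together with the lower bounds of Theorem 7.

*Proof of the upper bounds in Theorem 7.* Write $\mu=p_1$ and $\mathcal E=\mathcal E_\mu(f)$. Let $k$ be a median of $f$ under $\gamma$. Applying (4) with $y=0$ to $(f-k)_+$ and $(k-f)_+$ gives
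$$\operatorname{Var}_\mu(f)\le\int(f-k)^2d\mu\lesssim\frac{\mathcal E}{\kappa\ell}.$$

For the log-Sobolev inequality, assume $f\ge0$ and $\int f^2d\mu=1$. Write $\mu=\mathbb E\mu_\xi$, where $\mu_\xi$ is a random smoothed needle. Put $F=\int f^2d\mu_\xi$ and $\mathcal E_\xi=\mathcal E_{\mu_\xi}(f)$, so that $\mathbb EF=1$ and $\mathbb E\mathcal E_\xi=\mathcal E$. As in [CCN21], we split the entropy:
$$\operatorname{Ent}_\mu(f^2)=\mathbb E\operatorname{Ent}_{\mu_\xi}(f^2)+\mathbb E[F\log F-F+1].$$
By (F3), $c_{LS}(\mu_\xi)\le1+1/m$, so the first term is at most $2\mathcal E/\theta$.

If $F\le16$, then $F\log F-F+1\le(F-1)^2\le25(\sqrt F-1)^2$. The triangle inequality in $L^2(\mu_\xi)$ gives
$$\mathbb E(\sqrt F-1)^2\le\int(f-1)^2d\mu=2\Big(1-\int fd\mu\Big)\le2\operatorname{Var}_\mu(f)\lesssim\frac{\mathcal E}{\kappa\ell}.$$

If $F>16$, put $k=\sqrt F/2$ and define $y$ by $\gamma(f>k)=\Phi(-y)$. This $y$ is finite because $1<k^2<F$. We have $\|(f-k)_+\|_{L^2(\mu_\xi)}\ge k$ and $\|(k-f)_+\|_{L^2(\mu)}\ge k-1\ge k/2$. Applying (4) to these two functions, under $\mu_\xi$ and $\mu$ respectively, yields
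$$\mathcal E_\xi\ge\Lambda(y)F/8,\qquad\mathcal E\ge\Lambda(-y)F/32.$$
The second inequality and (5) give $F\lesssim e^{D(y_+)}\mathcal E/(\kappa\ell)$. Since $\log x\le x$, we get $\log F\lesssim D(y_+)+\mathcal E/(\kappa\ell)$. Multiplying by $F$ and using the first inequality with (5),
$$F\log F\lesssim\frac{\mathcal E_\xi}{\min(\kappa\ell,\theta^2)}+\frac{F\mathcal E}{\kappa\ell}.$$
Averaging over $\xi$ completes the proof. ∎

## 5 Cooling Schedules for the Homotopy Method

We now let the noise decrease with time. A *schedule* is a positive, nonincreasing $C^1$ function $\sigma(t)$ on $[0,\infty)$ with bounded derivative and $\sigma(t)\to0$. With exact scores and in continuous time, the homotopy method is
$$dW(t)=\nabla\log\pi_t(W(t))\,dt+\sqrt2\,dB_t,\qquad\pi_t=p_{\sigma(t)^2}.\tag{6}$$
By (3), this equation has a unique global solution. Let $\mu_t$ be the law of $W(t)$.

**Theorem 14.** *Let $b+d\ge3$ and let $\sigma(\cdot)$ be a schedule.*

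1. *If $\int_0^\infty\sigma(t)^{b+d-2}dt=\infty$, then $\mathrm{TV}(\mu_t,\pi_t)\to0$ for every $p\in\mathcal D(m,b)$ and every $\mu_0$. In particular, $\mu_t\to p$ weakly.*
2. *If the integral is finite, $p=p^\star$ and $\mu_0(x_1>0)=1$, then $\mu_t$ does not converge weakly to $p$.*

The proof is in Appendix C. The theorem is an analogue of Hajek's criterion for simulated annealing [Haj88]. There the critical schedule is logarithmic. Here it is polynomial: $\sigma(t)=(1+t)^{-\alpha}$ succeeds on the whole class exactly when $\alpha\le1/(b+d-2)$. No geometric schedule does.

The criterion concerns exact convergence from an arbitrary initialization. If $\mu_0=\pi_0$ and a fixed error is acceptable, slow annealing needs no mixing assumption [GTC24, CAD25]. The obstruction also involves a target in the closure of the class. For a fixed target with Lipschitz score, the log-Sobolev constants stay bounded along the path, which is the setting of [HZ26]. Theorem 14 says precisely which schedules remain valid without such a bound.

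## 6 Conclusion and Open Questions

Dissipativity alone determines how much smoothing helps in the worst case, and $b$ and $d$ enter only through their sum. Two questions remain. First, $p^\star$ is exactly extremal for isoperimetry and extremal up to a universal factor for the Poincaré constant. We do not know whether that factor can be taken to be one. Second, Theorem 14 uses exact scores and continuous time. It would be useful to know how quickly the step size and the DAE error must decrease for its criterion to survive.

## Appendix A: Chords and the Proofs of Propositions 11 and 12

Write $\bar Q(r)=\mathbb P(R>r)$. Since $q$ is log-concave, the hazard rate $q/\bar Q$ is nondecreasing.

*Proof of Proposition 11.* Let $G=\varphi+\lambda\Phi-\beta$, so that $\mathbb EG(c\pm R)=0$. Since $G'(z)=(\lambda-z)\varphi(z)$, the function $G$ first increases and then decreases. We must show $\mathbb EG(a(X))\ge0$, and it suffices to treat one needle. Restricting $a$ to its ray, the claim becomes
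$$N(r):=\int_0^rG(a(s))q(s)\,ds\ge0\qquad\text{for all }r>0.$$
The needles with $L=0$ or $L=\infty$ then follow by taking limits.

Define
$$V_\pm(r,x)=\int_r^\infty G(x\pm(s-r))\,q(s)\,ds,\qquad M_\pm(r)=N(r)+V_\pm(r,a(r)).$$
We have $\partial_rV_\pm=-G(x)q(r)\mp\partial_xV_\pm$. Hence, almost everywhere,
$$M_\pm'=(a'\mp1)\,\partial_xV_\pm.\tag{7}$$
By Fubini's theorem,
$$V_+-V_-=\int_{\mathbb R}(\lambda-z)\varphi(z)\bar Q(r+|z-x|)\,dz,\qquad\partial_xV_\pm=\int_{\pm(z-x)>0}(\lambda-z)\varphi(z)q(r+|z-x|)\,dz.$$
These integrals have the signs of $\lambda-z_0$ and $\lambda-z_\pm$, where $z_0$ and $z_\pm$ are the means of $z$ under the corresponding normalized weights. The ratio of the weight for $z_+$ to the weight for $z_0$ is $\mathbf 1_{z>x}(q/\bar Q)(r+z-x)$, which is nondecreasing in $z$. The ratio for $z_-$ is nonincreasing. Therefore $z_-\le z_0\le z_+$.

If $V_+\le V_-$, then $\lambda\le z_0\le z_+$, so $\partial_xV_+\le0$ and $M_+'\ge0$ by (7). Likewise, $V_-\le V_+$ implies $M_-'\ge0$. The locally Lipschitz function $\min(M_+,M_-)$ is thus nondecreasing. It vanishes at $r=0$, so $M_\pm\ge0$ everywhere.

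Suppose $N(r)<0$. Then both $V_+(r,a(r))$ and $V_-(r,a(r))$ are positive, so $G$ takes positive values on both sides of $a(r)$. Unimodality gives $G(a(r))>0$, that is, $N'(r)>0$. A $C^1$ function that starts at zero and has positive derivative wherever it is negative is never negative. ∎

*Proof of Proposition 12.* By the symmetry $(c,v)\mapsto(-c,1-v)$, it suffices to consider the chord at some $c_1\ge0$. For $u\in(0,1]$ and $c\in\mathbb R$, define $v_\pm,P_\pm,\lambda,\beta$ with $uR$ in place of $R$. These are smooth functions of $(c,u)$. Put $\epsilon=u^2/(m+u^2)$.

*Step 1: the slope.* Let $c\ge0$. The slope parameter $\lambda=(P_--P_+)/(v_+-v_-)$ is nonnegative, and it is the mean of $z$ under the weight $\varphi(z)\bar Q(|z-c|/u)$. Substituting $z=c\pm ut$,
$$c-\lambda=\frac{\int_0^\infty ut\tanh(cut)\,\cosh(cut)\,e^{-u^2t^2/2}\,\bar Q(t)\,dt}{\int_0^\infty\cosh(cut)\,e^{-u^2t^2/2}\,\bar Q(t)\,dt}.\tag{8}$$
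If $\bar Q(t)$ were $e^{-mt^2/2}$, the weight in $z$ would be Gaussian with mean $(1-\epsilon)c$, and (8) would equal $\epsilon c$. Since $n\ge2$, the function
$$\bar Q(t)e^{mt^2/2}\propto\int_0^\infty(t^2+2s)^{n/2-1}e^{-ms}ds$$
is nondecreasing. So is $t\tanh(cut)$, and therefore
$$\epsilon c\le c-\lambda\le c.\tag{9}$$
Formula (8) also shows that $c-\lambda\le Cu$ whenever $cu\le c_1$, where $C$ depends only on $c_1,m,n$.

*Step 2: moving the chord.* Let a dot denote $u\frac d{du}$. Solve
$$\dot c=\epsilon c-(c-\lambda),\qquad c(1)=c_1,$$
backwards from $u=1$. Since $c\equiv0$ is a solution, $c$ stays nonnegative. By (9),
$$-c\le-(c-\lambda)\le\dot c\le0.$$
Thus $uc(u)$ is nondecreasing, so $uc\le c_1$ and $|dc/du|\le C$. The solution therefore exists on $(0,1]$ and has a limit $c_0$ as $u\to0$. Moreover $\lambda\to c_0$, and
$$\beta-\lambda v\;\longrightarrow\;\varphi(c_0)-c_0\big(v-\Phi(c_0)\big)\;\ge\;I(v).\tag{10}$$
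The inequality holds because the limit is a tangent to the concave function $I$.

*Step 3: the chord only rescales.* Put $S=\pm uR$. By (2), $\mathbb E[Rh'(R)]=\mathbb E[(mR^2-n)h(R)]$ for $h(r)=\varphi(c\pm ur)$. This rearranges to
$$\mathbb E\big[(S^2+\epsilon cS)\,\varphi(c+S)\big]=\epsilon nP_\pm.$$
Differentiate $\beta=P_\pm+\lambda v_\pm$ along the solution. Using $\lambda-c-\dot c=-\epsilon c$, we obtain
$$\dot\beta-\dot\lambda v_\pm=\mathbb E\big[(\lambda-c-S)(\dot c+S)\varphi(c+S)\big]=\alpha P_\pm=\alpha(\beta-\lambda v_\pm),$$
where $\alpha=(\lambda-c)\dot c-\epsilon n$. Since $v_+\ne v_-$, it follows that $\dot\beta=\alpha\beta$ and $\dot\lambda=\alpha\lambda$.

Both $\lambda-c$ and $\dot c$ are nonpositive, so $\alpha\ge-\epsilon n$. The chord at $u=1$ is thus the chord at $u=u_0$ multiplied by
$$\exp\Big(\int_{u_0}^1\alpha\,\frac{du}u\Big)\ge\exp\Big(-\int_0^1\frac{nu\,du}{m+u^2}\Big)=\kappa.$$
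Let $u_0\to0$ and apply (10). ∎

## Appendix B: Bounding the Poincaré and Log-Sobolev Constants

Throughout this appendix $\sigma=1$ and $n\ge3$. Let $w(s)$ be the infimum of $\mathcal E_\gamma(f)/\int f^2d\gamma$ over nonzero bounded Lipschitz $f\ge0$ with $\gamma(f>0)\le\Phi(s)$. The function $w$ is nonincreasing.

**Lemma 15.** *We have $w(s)\gtrsim1+s^2$ for $s\le0$, and $w(s)\gtrsim(1+|s|)e^{-s^2/2}$ for all $s$.*

*Proof.* Jensen's inequality gives $\operatorname{Ent}_\gamma(f^2)\ge\log(1/\Phi(s))\int f^2d\gamma$. Hence $w(s)\ge\frac12\log(1/\Phi(s))$, which settles $s\le0$.

For $s\ge0$, choose $B\subset\{f=0\}$ with $\gamma(B)=\delta:=\Phi(-s)$. Put $\bar f=\int fd\gamma$, $h=f-\bar f$ and $g=\mathbf 1_B\log(1/\delta)$, so that $\int e^gd\gamma\le2$. The variational formula for entropy gives
$$\bar f^2\,\delta\log\frac1\delta=\int h^2g\,d\gamma\le\operatorname{Ent}_\gamma(h^2)+\log2\int h^2d\gamma\le3\,\mathcal E_\gamma(f).$$
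Since $\int f^2d\gamma\le\bar f^2+\mathcal E_\gamma(f)$, we get $w(s)\ge\frac14\delta\log(1/\delta)\gtrsim(1+s)e^{-s^2/2}$. ∎

Define
$$\Lambda(y)=\inf_u\frac{\mathbb E[u'(R)^2+w(R-y)u(R)^2]}{\mathbb E[u(R)^2]},\qquad\psi(r)=\frac12\Big(mr-\frac{n-2}r\Big),$$
where $u$ ranges over nonzero bounded Lipschitz functions. Then $\Lambda$ is nondecreasing. Below, functions inside expectations are evaluated at $R$.

**Lemma 16.** *For bounded Lipschitz $u$,*
$$\mathbb E[u'^2]\ge\mathbb E[(\psi^2-m)u^2].\tag{11}$$
*For $y\in\mathbb R$ and $s\in(0,1]$,*
$$\Lambda(y)\gtrsim\Big(\frac m{m+s}\Big)^{n/2}\inf_{\frac n{6(m+s)}\le r^2\le\frac n{m+s}}e^{sr^2/2}\min\big(w(r-y),\,s^2r^2+m\big),\tag{12}$$
*where the infimum is over positive $r$.*

*Proof.* Expand $\mathbb E(u'-\psi u)^2\ge0$ and integrate by parts. The boundary terms vanish since $n\ge3$. We have $q'/q=1/r-2\psi$ and $\psi'+\psi/r=m$, so $\psi^2+(\psi q)'/q=m-\psi^2$. This proves (11).

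Let $\mathcal Q$ be the numerator in the definition of $\Lambda$. Put $\bar u=\mathbb Eu$ and $U(r)=\min(w(r-y),\psi(r)^2+m)$. By (F3), $m\operatorname{Var}(u)\le\mathbb Eu'^2$. Together with (11), this gives $\mathbb E[(\psi^2+m)(u-\bar u)^2]\le3\mathbb Eu'^2$. Hence
$$\bar u^2\,\mathbb EU\le2\mathbb E[Uu^2]+2\mathbb E[U(u-\bar u)^2]\le6\mathcal Q.$$
Taking $u=1$ in (11) shows $\mathbb EU\le2m$, so $\operatorname{Var}(u)\,\mathbb EU\le2\mathcal Q$. Therefore $\Lambda(y)\ge\mathbb EU/8$.

With $R_s=\chi_n/\sqrt{m+s}$, a change of density gives
$$\mathbb EU=\Big(\frac m{m+s}\Big)^{n/2}\mathbb E\big[e^{sR_s^2/2}U(R_s)\big].$$
Restrict to the event $n/6\le\chi_n^2\le n-2$. Its probability is positive, continuous in $n\ge3$, and tends to $1/2$, so it is bounded below. On this event $r=R_s$ satisfies $-2r\psi(r)=n-2-mr^2\ge sr^2$. Thus $\psi(r)^2\ge s^2r^2/4$, which proves (12). ∎

*Proof of Proposition 13.* By linearity, it suffices to prove (4) for a needle $(\omega,L)$. By continuity, we may assume $0<L<\infty$. Put
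$$u(r)=\|f(r\omega+\cdot)\|_{L^2(\gamma)},\qquad e(r)=\mathcal E_\gamma(f(r\omega+\cdot)).$$
Minkowski's inequality gives $u'^2\le e$ almost everywhere. By (F2), $\gamma(f(r\omega+\cdot)>0)\le\Phi(r-y)$, so $e\ge w(r-y)u^2$. It remains to show
$$\int_0^L\big[u'^2+(w(r-y)-\Lambda(y))u^2\big]q\,dr\ge0.$$
If $w(L-y)\ge\Lambda(y)$, the integrand is nonnegative. Otherwise, replace $u(r)$ by $u(\min(r,L))$. The integral over $(0,\infty)$ is then nonnegative by the definition of $\Lambda$, and the integral over $(L,\infty)$ is nonpositive. This proves (4).

We prove (5) in three ranges.

*Case 1: $y\le5\ell$.* Take $s=1$ in (12), and put $x=n/(1+m)$, so that $\ell^2=1+x$ and $x+m\ge1$. The admissible $r$ satisfy
$$r\le\ell,\qquad1+r\ge\ell/3,\qquad r^2+m\gtrsim\ell^2.$$
For $y\le1$ we have $1+|r-y|\ge(1+r)/2$, so Lemma 15 gives
$$\Lambda(y)\gtrsim\kappa\ell\,\inf_re^{ry-y^2/2}.$$
For $y\le0$ this yields the first bound in (5). For $0\le y\le1$ it yields $\Lambda(y)\gtrsim\kappa\ell e^{\ell y/3}\gtrsim\kappa\ell D(y)$. For $1\le y\le5\ell$, monotonicity gives $\Lambda(y)\gtrsim\kappa\ell e^{\ell/3}\gtrsim\kappa\ell D(y)$.

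In the remaining cases $y\ge5\ell$, so $D(y)\le y^2$.

*Case 2: $y\ge5\ell$ and $my^2\le16n$.* Since $(1+m)y^2\ge25n$, we have $y^2\ge9n$. Take $s=n/y^2\le1$, so that $m\le16s$. The admissible $r$ in (12) satisfy $r\le y$ and $sr^2\ge n/102$. With $z=m/(m+s)\in[\theta,1)$, we obtain $\Lambda(y)\gtrsim sz^{n/2}e^{n/204}$. Since $sz\ge\theta/17$,
$$sz^{n/2}=\frac{y^2}n(sz)^2z^{n/2-2}\gtrsim\frac{y^2}n\,\theta^2\min(1,\theta^{n/2-2})=\frac{y^2}n\min(\theta^2,\kappa).$$
The claim follows because $e^{n/204}/n\gtrsim\sqrt{1+n}\ge\ell$.

*Case 3: $y\ge5\ell$ and $my^2\ge16n$.* For $r\le y/2$, Lemma 15 gives $w(r-y)\ge c_*y^2$ with a universal $c_*\in(0,1]$. For $r\ge y/2$ we have $mr^2\ge4n\ge12$. Then $\psi\ge3mr/8$ and $m\le m^2r^2/12$, so $\psi^2-m\ge m^2y^2/80$. Apply (11) with weight $\eta=c_*/(2(1+m))\le1$:
$$\Lambda(y)\ge\inf_{r>0}\big[w(r-y)+\eta(\psi(r)^2-m)\big]\ge\min\Big(\frac{c_*y^2}2,\frac{\eta m^2y^2}{80}\Big)\gtrsim\theta^2y^2.\qquad∎$$

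*Proof of the lower bounds in Theorem 7.* The first coordinate under $p_1^\star$ has density
$$\kappa\,\varphi(x)\,\mathbb E\cosh\Big(\frac{x\chi_n}{\sqrt{1+m}}\Big).\tag{13}$$
For $|x|\le1/\ell$ this is at most $\kappa\,\mathbb Ee^{\chi_n/\sqrt n}\lesssim\kappa$. The odd function $f=\max(-1,\min(1,\ell x_1))$ therefore has energy $\lesssim\kappa\ell$. Its variance is at least $\mathbb P(|Z_1|\ge1)$. Hence $c_{LS}(p_1^\star)\ge c_P(p_1^\star)\gtrsim1/(\kappa\ell)$.

The term $\theta^{-2}$ comes from mixtures of two centered Gaussians, a family studied in [CM10]. For large $y$, take
$$p=(1-\rho)\delta_0+\rho N(0,I_d/m),\qquad\rho=e^{-(1-\theta)y^2/2}.$$
This law lies in $\mathcal D(m,b)$, because (1) is preserved by mixing and $\delta_0$ is a limit of narrow Gaussians. As $y\to\infty$, the first marginal of $p_1$ has density $\varphi(y)(k(s)+o(1))$ at $y+s/y$, locally uniformly in $s$, where $k(s)=e^{-s}+\sqrt\theta\,e^{-\theta s}$.

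Fix a nonzero $g\in C_c^\infty(\mathbb R)$ and let $f(x)=g(y(x_1-y))$. Then $\log\int f^2dp_1\sim-y^2/2$, and
$$\frac{\operatorname{Ent}_{p_1}(f^2)}{2\mathcal E_{p_1}(f)}\longrightarrow\frac{\int g^2k}{4\int g'^2k}.$$
Translating $g$ towards $+\infty$ replaces $k$ by $e^{-\theta s}$ in this ratio. For $g=e^{\theta s/2}h$, the ratio becomes $\int h^2\big/\int(\theta^2h^2+4h'^2)$. It tends to $\theta^{-2}$ as $h$ is dilated, so $\sup_pc_{LS}(p_1)\ge\theta^{-2}$. ∎

## Appendix C: Convergence of the Annealed Diffusion

Put $\mathcal A(t)=\int_t^\infty\sigma'(s)^2ds$. Since $\mathcal A(t)\le\sigma(t)\sup|\sigma'|$, it is finite and tends to zero. Following [GTC24, CAD25], we compare (6) with
$$dY(t)=(1-\sigma\sigma')\,\nabla\log\pi_t(Y(t))\,dt+\sqrt2\,dB_t.$$
Since $\partial_t\pi_t=\sigma\sigma'\Delta\pi_t$, the flow $\pi_t$ solves the Fokker–Planck equation of $Y$. The drift is locally Lipschitz and has linear growth on bounded time intervals, so probability solutions are unique [BKRS15, Chapter 9]. Thus $Y(t_0)\sim\pi_{t_0}$ implies $Y(t)\sim\pi_t$ for all $t\ge t_0$.

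We have $\sigma\nabla\log\pi_t(y)=-\mathbb E[Z\mid X+\sigma Z=y]$. By Jensen's inequality,
$$\mathbb E_{\pi_t}\|\sigma\nabla\log\pi_t\|^2\le d,\qquad\mathbb E_{\pi_t}e^{\|\sigma\nabla\log\pi_t\|^2/4}\le2^{d/2}.\tag{14}$$
Start both $W$ and $Y$ from $\pi_{t_0}$ at time $t_0$. By Girsanov's theorem and Pinsker's inequality, their path laws on any interval $[t_0,T]$ satisfy
$$\mathrm{TV}(\operatorname{Law}W,\operatorname{Law}Y)\le\sqrt{d\,\mathcal A(t_0)/8}.\tag{15}$$

*Proof of Theorem 14(1).* Suppose first that $\mu_0$ has a bounded, compactly supported density. Put $h_t=d\mu_t/d\pi_t$, $H(t)=\mathrm{KL}(\mu_t\|\pi_t)$ and $J(t)=4\mathcal E_{\pi_t}(\sqrt{h_t})$.

We use the entropy estimate of [LL23, Lemma 3.1]. For two Fokker–Planck flows $\mu_t,\pi_t$ with noise $\sqrt2$ and drifts $b^1,b^2$, it gives
$$H(t)+\frac12\int_0^tJ\,ds\le H(0)+\frac12\int_0^t\mathbb E_{\mu_s}\|b^1-b^2\|^2ds.$$
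Its integrability conditions hold here, because the drifts are continuous with linear growth and both flows have locally bounded moments of all orders.

In our case $\|b^1-b^2\|^2=\sigma'^2\|\sigma\nabla\log\pi_s\|^2$. By (14) and the variational formula for entropy, the last term is at most $\int_0^t\sigma'^2(2H+d)\,ds$. Since $\mathcal A(0)<\infty$, Gronwall's inequality shows that $H$ is bounded, and hence that $\int_0^\infty J\,dt<\infty$.

By Theorem 7, $c_P(\pi_t)\le C\sigma(t)^{2-n}$, with $C$ independent of $t$. Therefore
$$\mathrm{TV}(\mu_t,\pi_t)^2\le1-\Big(\int\sqrt{h_t}\,d\pi_t\Big)^2=\operatorname{Var}_{\pi_t}\big(\sqrt{h_t}\big)\le C\sigma(t)^{2-n}J(t).$$
Since $\int\sigma^{n-2}dt=\infty$, it follows that $\liminf_{t\to\infty}\mathrm{TV}(\mu_t,\pi_t)=0$. Markov kernels contract total variation, so (15) gives
$$\sup_{t\ge t_0}\mathrm{TV}(\mu_t,\pi_t)\le\mathrm{TV}(\mu_{t_0},\pi_{t_0})+\sqrt{d\,\mathcal A(t_0)/8}.$$
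The limit inferior is therefore a limit.

For general $\mu_0$, the law $\mu_1$ is absolutely continuous. Approximate it in total variation by bounded, compactly supported densities, and restart the argument at time 1. ∎

*Proof of Theorem 14(2).* For $p=p^\star$ the measure $\pi_t$ is a product. The first coordinates $W_1$ and $Y_1$ are therefore one-dimensional diffusions with odd drifts. Constants $C$ below may depend on $m$, $n$ and the schedule.

Fix a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\zeta(0)=1$, and put $g(t,x)=\zeta(x/\sigma(t))$. Let $\mathcal L_t$ be the generator of $Y_1$. By (3), and by (13) after rescaling,
$$|(\partial_t+\mathcal L_t)g|\le C\sigma^{-2}\mathbf 1_{|x|\le\sigma},\qquad\pi_t(|x_1|\le\sigma)\le C\sigma^n.$$
Start $Y$ from $\pi_{t_0}$, and apply Itô's formula to $g$ up to the first zero of $Y_1$. This gives
$$\mathbb P(Y_1\text{ hits }0\text{ after }t_0)\le C\sigma(t_0)^n+C\int_{t_0}^\infty\sigma(t)^{n-2}dt.$$
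Choose $t_0$ so large that this bound and the bound in (15) sum to less than one. Then $W_1$, started from $\pi_{t_0}$, avoids zero forever with positive probability. By symmetry, there is a set $E\subset(0,\infty)$ of positive Lebesgue measure such that the same holds from each point of $E$ at time $t_0$.

Now start $W$ from $\mu_0$ at time zero. On $[0,t_0]$, the law of $W_1$ is equivalent to that of $W_1(0)+\sqrt2B$. So with positive probability $W_1$ stays positive on $[0,t_0]$ and $W_1(t_0)\in E$. Hence $\delta:=\mathbb P(W_1\text{ never hits }0)>0$.

After its first zero, $W_1$ has a symmetric law, by the strong Markov property and the oddness of the drift. Consequently $\mu_t(x_1\ge0)\ge(1+\delta)/2$ for all $t$. The closed set $\{x_1\ge0\}$ has $p^\star$-measure $1/2$, so $\mu_t$ cannot converge weakly to $p^\star$. ∎
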